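# The Perfect Little Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling small weighted subsets of a large dataset, as in the Bag of Little Bootstraps, trades accuracy for computation: smaller subsets give a larger bias. We show that for smooth estimators this bias can be removed entirely. We present the Perfect Little Bootstrap (PLB), which evaluates a black-box estimator on weighted subsets of random size and returns an exact draw from its sampling distribution at sample size $n$, convolved with noise of any prescribed width. For a given noise width and smoothness bound, the expected cost of a draw and the expected number of observations read are bounded independently of $n$ and of the parameter dimension. Run on a dataset, PLB produces exact smoothed bootstrap replicates with no preprocessing. Run on fresh observations, it samples the true sampling distribution, which the bootstrap only approximates. We also determine how small the subsets can be. For estimators with $k\ge3$ bounded derivatives, the least achievable probability of needing more than $b$ points is of order $b^{-(k-1)/2}$. Thus subsets of bounded expected size suffice with four derivatives, and not with three.

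## 1. Introduction

Confidence regions, biases and risks are all features of one object, the sampling distribution of an estimator. Given unlimited resources, one would obtain it by collecting many independent datasets of size $n$ and recomputing the estimate on each. The bootstrap (Efron, 1979) replaces the new datasets with resamples. This introduces an approximation, and every replicate still requires a computation on order $n$ points.

Kleiner et al. (2012) observed that most estimators accept weighted data, so that a subset of $b\ll n$ points can imitate a dataset of size $n$. Their Bag of Little Bootstraps (BLB) thereby reduces the cost of a replicate to that of a computation on $b$ points. It also introduces a second approximation, governed by $b$. Their guarantee of bootstrap-level accuracy requires $b=\Omega(\sqrt n)$, they recommend $b=n^{0.7}$, and they leave open how to choose $b$ automatically at low cost. Behind that question lies a more basic one: how much accuracy must be given up in order to work with little subsets?

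For smooth estimators, we show that none need be, once the output is read at a fixed resolution. Our procedure, the Perfect Little Bootstrap (PLB), has the same access to the estimator as BLB. Its output has exactly the law of
$$\sqrt n\,(\hat\theta_n-\theta(P))+\varepsilon Z,$$
where $Z$ is independent noise and $\varepsilon>0$ is chosen by the user. Its expected cost is bounded independently of $n$.

Here $P$ is any distribution from which we can draw observations. If $P$ is the empirical distribution, the second approximation disappears, and PLB simulates the ordinary bootstrap without a single pass over the data. If $P$ is the population, both approximations disappear. A bounded expected number of new observations then does the work of an entire new dataset together with knowledge of $\theta(P)$.

These are results about what is possible. Our constants are far too large for practical use, and we report no experiments. We do prove that the three requirements of PLB are necessary: smoothness, a known bound on the derivatives, and positive noise width.

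Section 2 fixes the statistical and computational model, and Section 3 reviews earlier work. We describe PLB in Section 4 and state its guarantees in Section 5. Section 6 gives the optimal subset size, and Section 7 treats the remaining hyperparameters. All proofs are in the appendix.

## 2. Setting and Notation

A *weighted dataset* is a probability measure $\mu=\sum_{i\le b}v_i\delta_{x_i}$ on a Borel space $\mathcal X$. An estimator $\theta$ is a measurable map from weighted datasets to a separable Banach space $V$. Let $X_1,X_2,\ldots$ be i.i.d. from $P$, let $\mathbb P_n=n^{-1}\sum_{i\le n}\delta_{X_i}$, and let $\hat\theta_n=\theta(\mathbb P_n)$. We assume that $\hat\theta_n$ converges in probability to a constant $\theta(P)$, and we study
$$T_n=\sqrt n\,(\hat\theta_n-\theta(P)).$$
When $P$ is the empirical distribution of $n$ observed points, the law of $T_n$ is the bootstrap distribution.

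**Computation.** A procedure may draw observations from $P$ and may *call* $\theta$ on a *bag* of observations with nonnegative weights of its choice. A call on a bag of size $b$ costs $b^p$, for a fixed integer $p\ge1$. Taking $p>1$ models estimators with superlinear running time. We charge only for calls. Arithmetic and the generation of random numbers and weights are exact and free.

**Smoothness.** For $L\ge1$, we write $\theta\in\mathcal S_k(L)$ if, for every finite $S\subset\mathcal X$, the estimator is $k$ times continuously differentiable on the simplex of probability measures on $S$, and
$$\|D^j\theta(\mu)[\zeta_1,\ldots,\zeta_j]\|\le L\,\|\zeta_1\|_1\cdots\|\zeta_j\|_1\qquad(1\le j\le k)$$
for all signed measures $\zeta_i$ on $S$ of total mass zero.

This class contains smooth functions of bounded moments and V-statistics with bounded kernels. It also contains the regularized M-estimators
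$$\theta(\mu)=\arg\min_\beta\Big\{\int\ell(\beta,x)\,\mu(dx)+\tfrac\lambda2\|\beta\|^2\Big\}$$
on a Hilbert space, provided that $\ell$ is convex in $\beta$ and its first $k+1$ derivatives are continuous and bounded on bounded sets, uniformly in $x$. Indeed, the minimizer lies in a fixed ball and the inverse Hessian has norm at most $1/\lambda$. Differentiating the stationarity equation therefore gives an $L$ that does not involve the dimension. Ridge regression and ridge logistic regression with bounded data are examples, as are their versions with a bounded kernel. Quantiles and the hinge loss are not covered.

**Summaries.** We simulate $u(T_n)$, where $u:V\to\mathbb R^d$ satisfies $u(0)=0$ and each coordinate of $u$ has continuous derivatives of orders $1,\ldots,k$ with norm at most $L$. If $V=\mathbb R^d$, then $u$ may be the identity. On a Hilbert space of any dimension, $u(z)=(a^2+\|z\|^2)^{1/2}-a$ has $d=1$ and leads to confidence balls.

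Let $Z\in\mathbb R^d$ have independent standard Cauchy coordinates, with joint density $\varphi$. A procedure is *exact* if it halts almost surely and its output has the law of $u(T_n)+\varepsilon Z$, with $Z$ independent of $T_n$.

## 3. Related Work

Subsampling and the $m$ out of $n$ bootstrap (Politis et al., 1999; Bickel et al., 1997) compute on small unweighted samples, and extrapolation reduces their bias (Bickel & Yahav, 1988). For studentized statistics, BLB attains error $O_P(1/n)$ with $b=\Omega(\sqrt n)$ and about $n/b$ disjoint subsets (Kleiner et al., 2014). The subsampled double bootstrap (Sengupta et al., 2016) draws one resample per subset and is the closest precursor of a sampler like ours. Ma et al. (2023) optimize the hyperparameters of these methods. All of them are approximate, and their guarantees require subsets that grow with $n$.

Another line of work improves coverage or reduces the number of full-size resamples. Each iteration of the bootstrap gains a fixed power of $n$ in coverage error (Hall, 1992). The cheap bootstrap needs only a few resamples (Lam, 2022), and its studentized version reaches two-sided error $O(n^{-2})$ (He et al., 2026). For bounded means, there are intervals that are conservative at every $n$ and asymptotically efficient (Romano & Wolf, 2000; Ming et al., 2026). These methods do not sample the true distribution of the estimator. Devroye (1988) generates sums of $n$ i.i.d. variables in constant expected time, but for a known distribution. We know of no earlier exact sampler with cost independent of $n$ when the distribution is unknown and the estimator is a black box.

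Our construction uses several existing ideas. Randomized telescoping gives unbiased estimators of limits and of smooth functions of a mean (Rhee & Glynn, 2015; Blanchet & Glynn, 2015). We need such estimators to be bounded as well, uniformly in $n$. Our expansion is a Lindeberg argument, related to the expansions of Götze (1985) and Chassagneux et al. (2022) and to the recursive correction schemes of Alfonsi & Bally (2021). Evaluating an estimator at a rescaled perturbation of a base measure is as in the numerical bootstrap (Hong & Li, 2020).

Finally, Bernoulli factories (Keane & O'Brien, 1994; Nacu & Peres, 2005) turn bounded unbiased estimates into exact accept–reject decisions (Flegal & Herbei, 2012). Holtz et al. (2011) relate the smoothness of a function of one coin's bias to the tail of the number of flips needed to simulate it. Our Theorem 3 is an analogue for sampling distributions. We use one result from this literature.

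**Doubling factory** (Huber, 2016, Theorem 1). *Given $\gamma\in(0,1)$ and independent flips of a coin with unknown heads probability $q\le(1-\gamma)/2$, one can produce a flip with heads probability $2q$ using at most $19/\gamma$ flips in expectation.*

## 4. Perfect Little Bootstrap (PLB)

PLB (Algorithm 1) is a rejection sampler built on a subroutine that estimates $Eh(T_n)$ without bias, for a smooth function $h:V\to\mathbb R$. Set
$$I=p+1,\qquad J=4p+2d+3,\qquad k=3J+2I+1=14p+6d+12. \tag{1}$$
Unless stated otherwise, $C$ denotes constants that depend only on $p$ and $d$.

For a weighted dataset $\mu$ (the *base*) and a finitely supported nonnegative measure $\nu$ of mass $|\nu|\le\sqrt n$ (the *perturbation*), define
$$F_h(\nu,\mu)=h\Big(\sqrt n\,\Big\{\theta\Big(\big(1-\tfrac{|\nu|}{\sqrt n}\big)\mu+\tfrac{\nu}{\sqrt n}\Big)-\theta(\mu)\Big\}\Big).$$
Evaluating $F_h$ takes two calls. For finitely supported $P$,
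$$Eh(T_n)=E\,F_h\Big(n^{-1/2}\sum_{i\le n}\delta_{X_i},\;P\Big). \tag{2}$$

Both arguments in (2) have too many atoms, so we merge them. In the perturbation, we replace two atoms of weights $w_1,w_2$ by one of weight $(w_1^2+w_2^2)^{1/2}$. This preserves the variance and leaves a third-order remainder. In the base, we add the two weights, which leaves a second-order remainder.

Merging down to one atom gives an exact identity, but its remainders are still too expensive to evaluate. The key point is that each remainder is an expectation of the same form, with $F_h$ replaced by one of its derivatives. Its atoms can therefore be merged in turn. After a fixed number of rounds, terms with many atoms carry very little weight.

To state the outcome, let $\partial_x$ denote differentiation in $\nu$ along $\delta_x$, and let $\nabla_{y,y'}$ denote differentiation in $\mu$ along $\delta_y-\delta_{y'}$. A *pattern* $\pi$ of size $(m,m')$ consists of:

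- weights $w_1,\ldots,w_m\ge0$ with $\sum w_i^2\le1$ and $\sum w_i\le\sqrt n$;
- weights $v_1,\ldots,v_{m'}>0$ with $\sum v_j=1$;
- an operator $\mathcal D$, specified by indices, that is a product of at most $3J$ factors $\partial_{x_i}$ and at most $2I$ factors $\nabla_{y_j,y_l}$.

If $\mathcal D$ has a factor $\partial$, we require $\sum w_i<\sqrt n$. With all $x_i,y_j$ drawn independently from $P$, put
$$F_h[\pi]=\mathcal DF_h\Big(\sum_i w_i\delta_{x_i},\sum_j v_j\delta_{y_j}\Big).$$

**Proposition 1.** *There is an explicit signed measure $\Lambda$ on patterns, depending only on $n,p,d$, such that*
$$Eh(T_n)=\int E\,F_h[\pi]\;\Lambda(d\pi)$$
*for all $\theta\in\mathcal S_k(L)$, all $h\in C^k$ and all finitely supported $P$. Its total variation measure $|\Lambda|$ has mass at least $1$, and it gives the patterns of size $(m,m')$ mass at most $C\,m^{-1-J/2}\,(m')^{-1-I}$.*

Derivatives are obtained from calls as follows. Let
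$$\eta=k^{-1}\min\Big\{1/m,\ \min_jv_j,\ \sqrt n-\textstyle\sum_i w_i\Big\},$$
omitting the last entry if $\mathcal D$ has no factor $\partial$. Let $K_i$ be $F_h[\pi]$ with every derivative replaced by a forward difference quotient of step $2^{-i}\eta$, and let $K_{-1}=0$. This choice of $\eta$ keeps all weights nonnegative. Finally, define
$$M=\int m^{d+I}\,d|\Lambda|,\qquad h_t(z)=\frac{\varphi(t-u(z)/\varepsilon)}{\varphi(t)},\qquad A=C_0\,(L^2/\varepsilon)^{k+2d},$$
where $C_0\ge2$ is a sufficiently large constant depending on $p$ and $d$.

---

**Algorithm 1** Perfect Little Bootstrap (PLB)

**Input:** draws from $P$; estimator $\theta$; summary $u$; sample size $n$; smoothness bound $L$; noise width $\varepsilon$

**Output:** one draw from the law of $u(T_n)+\varepsilon Z$

**Subroutine** $\mathrm{Estimate}(h)$:

1. Draw a pattern $\pi$ from $m^{d+I}|\Lambda|/M$. Let $\mathrm{sgn}(\pi)$ be the sign of $\Lambda$ at $\pi$.
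2. Draw $i\ge0$ with probability $2^{-i-1}$.
3. Read a new bag of $m+m'$ observations and compute $K_i$ and $K_{i-1}$.
4. Return $\mathrm{sgn}(\pi)\,M\,m^{-d-I}\,2^{i+1}(K_i-K_{i-1})$.

**Main loop:**

1. Draw $t$ with density $\varphi$.
2. Run the doubling factory with $\gamma=A^{-2}$. For each flip that it requests, compute a new $Y=\mathrm{Estimate}(h_t)$ and answer heads with probability $(1-Y/A)/2$.
3. If the factory outputs tails, return $\varepsilon t$. Otherwise go to step 1.

---

## 5. Statistical Correctness

Our main result holds at every sample size and for every distribution.

**Theorem 1.** *Let $k$ be as in (1), let $\theta\in\mathcal S_k(L)$ and let $\varepsilon\in(0,1]$. For every $n$ and every $P$, PLB is exact. Its expected total cost and the expected number of observations it reads are at most $C\,(L^2/\varepsilon)^{3(k+2d)}$.*

No Edgeworth expansion, Cramér condition or nondegenerate variance is assumed. The theorem rests on the following property of the subroutine, which involves no added noise.

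**Theorem 2.** *Let $k$ be as in (1) and let $\theta\in\mathcal S_k(L)$. Suppose that $h\in C^k$ satisfies*
$$\|D^jh(z)\|\le(1+\|z\|)^{2d}\qquad(0\le j\le k). \tag{3}$$
*For every $n$ and $P$, the output $Y$ of $\mathrm{Estimate}(h)$ satisfies $EY=Eh(T_n)$ and $|Y|\le CL^{k+2d}$. Its expected cost and expected bag size are at most $C$.*

Taking $h$ linear or quadratic gives bounded unbiased estimates of the scaled bias and mean squared error of $\hat\theta_n$. An average of $s$ runs has error $O_P(s^{-1/2})$ and expected cost $O(s)$, however large $n$ is.

Exact draws also give exact confidence regions, by the rank argument used for Monte Carlo tests (Dwass, 1957). Take $d=1$. Let $R_{(1)}<\cdots<R_{(r)}$ be the sorted outputs of $r$ independent runs of PLB on observations independent of $X_1,\ldots,X_n$. Put $R_{(0)}=-\infty$ and $R_{(r+1)}=\infty$, and draw an independent standard Cauchy variable $Z_0$.

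**Corollary 1.** *Under the assumptions of Theorem 1, for $0\le i<j\le r+1$ the region*
$$\big\{\vartheta\in V:\ R_{(i)}-\varepsilon Z_0\le u\big(\sqrt n(\hat\theta_n-\vartheta)\big)\le R_{(j)}-\varepsilon Z_0\big\}$$
*contains $\theta(P)$ with probability exactly $(j-i)/(r+1)$.*

*Suppose also that $u(T_n)$ converges in law to a limit with a unique $\alpha$-quantile, where $0<\alpha<1$. If $r\to\infty$, $\varepsilon\to0$ and $j/r\to\alpha$ as $n\to\infty$, then $R_{(j)}-\varepsilon Z_0$ converges to that quantile in probability.*

With $r$ and $1/\varepsilon$ of order $\log n$, the expected number of extra observations is polylogarithmic in $n$. For a scalar asymptotically normal estimator, the equal-tailed interval then has exact coverage and asymptotically the length of the Wald interval.

## 6. Scalability

One replicate costs order $n^p$ for the bootstrap and order $b^p$ for BLB, with $b\to\infty$. For PLB the expected cost is bounded. Different runs are independent and can be placed on different machines, and none of them needs $\hat\theta_n$.

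The resource that decides whether a computation fits on one machine is the size $B$ of its largest bag. We can determine its optimal tail. In this section and the next, $\theta$ is real-valued and $u$ is the identity.

**Theorem 3.** *Let $k\ge3$ be any integer.*

*(a) For every $L\ge1$ and $\varepsilon\in(0,1]$, there is a procedure that is exact for all $n$, all $P$ and all $\theta\in\mathcal S_k(L)$, and for which*
$$\Pr(B>b)\le C_{k,L,\varepsilon}\;b^{-(k-1)/2}\qquad(b\ge1).$$
*If $k\ge4$, the expected total number of observations it reads is also bounded uniformly in $n$ and $P$.*

*(b) Let $\varepsilon=1$, let $n$ be even and sufficiently large, and let $P$ be uniform on $n$ points. There is a linear $\theta_0\in\mathcal S_k(1)$ with the following property. Every procedure that is exact at this $n$ and $P$ for all $\theta\in\mathcal S_k(1)$ satisfies, when run on $\theta_0$,*
$$\Pr(B>b)\ge c_k\,b^{-(k-1)/2}\qquad(1\le b\le n/48).$$
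*This holds even if the procedure knows $P$ and chooses its bags and weights adaptively.*

Consequently, $EB^p$ can be bounded uniformly in $n$ if and only if $k\ge2p+2$. In particular, bags of bounded expected size are possible with four derivatives and impossible with three. Part (b) also shows that the bag size must be random, since no fixed $b\le n/48$ gives an exact procedure.

The procedure in part (a) makes many calls on each bag. When every call is charged, Theorems 1 and 3(b) show that the number of derivatives needed for bounded expected cost lies between $2p+2$ and $14p+18$. We have not determined it exactly.

## 7. Hyperparameter Selection

PLB has no subset size to select. Its bag sizes are drawn from a fixed distribution that depends on neither the data nor the estimator. The user supplies $L$, for which any valid upper bound will do, and $\varepsilon$, which sets the resolution of the output. Neither input can be eliminated.

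**Theorem 4.** *There is an absolute constant $c>0$ for which the following hold.*

*(a) In the setting of Theorem 3(b), a procedure that is exact for all infinitely differentiable $\theta$, with no bound on their derivatives, has $\Pr(B>n/48)\ge c$ when run on $\theta_0$.*

*(b) Let $\theta$ be the mean on $\{0,1\}$ and let $0\le\varepsilon\le1$. A procedure that accesses $P$ only through draws and is exact for all $P$ reads at least $c\min(n,\varepsilon^{-2})$ observations in expectation when $P=\delta_0$.*

Thus a polynomial dependence on $1/\varepsilon$ is unavoidable, and without noise no exact procedure can read $o(n)$ observations for every $P$. The exponent in Theorem 1 is much larger than $2$, and we have not tried to reduce it.

## 8. Conclusion

We have shown that the sampling distribution of a smooth black-box estimator can be simulated exactly, at any fixed resolution, from weighted subsets whose expected size does not depend on the sample size. We have also found the optimal tail of that size at each integer degree of smoothness $k\ge3$. Obtaining practical constants and treating nonsmooth estimators remain open.

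## Appendix A. Derivative Bounds

Fix a finite set $S$ that supports all measures under consideration. We use the chain rule in the following form. If $\mathcal D$ is a product of directional derivatives, then $\mathcal D(g\circ U)$ is the sum of $D^jg(U)[\mathcal D_1U,\ldots,\mathcal D_jU]$ over all partitions of the factors of $\mathcal D$ into blocks $\mathcal D_1,\ldots,\mathcal D_j$.

**Lemma 1.** *Let $\mathcal D$ be a product of $a$ operators $\partial_x$ and $c$ operators $\nabla_{y,y'}$.*

*(i) If $a+c\le k$, $c<k$ and $h$ satisfies (3), then $|\mathcal DF_h(\nu,\mu)|\le CL^{k+2d}(1+|\nu|)^{2d+c}$.*

*(ii) If $c=0$ and $a<k$, then $\sum_xP(x)\,\partial_x\mathcal DF_h(\nu,P)=0$ for all $\nu$.*

*Proof.* Write $F_h=h\circ U$, where $U=\sqrt n\{\theta(\rho)-\theta(\mu)\}$ and $\rho=(1-|\nu|/\sqrt n)\mu+\nu/\sqrt n$. The only nonzero derivatives of $\rho$ are
$$\partial_x\rho=\frac{\delta_x-\mu}{\sqrt n},\qquad \nabla_{y,y'}\rho=\Big(1-\frac{|\nu|}{\sqrt n}\Big)(\delta_y-\delta_{y'}),\qquad \partial_x\nabla_{y,y'}\rho=\frac{\delta_{y'}-\delta_y}{\sqrt n}.$$
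Each has mass zero and norm at most $2$, and those involving $\partial$ have norm at most $2/\sqrt n$. Hence $\|\mathcal DU\|\le CL$ when $a\ge1$.

When $a=0$, $\mathcal DU$ vanishes at $\nu=0$. Integrating the previous bound from $0$ to $\nu$ gives $\|\mathcal DU\|\le CL|\nu|$, and in particular $\|U\|\le CL|\nu|$. In the chain rule for $h\circ U$, at most $c$ blocks contain no $\partial$. This proves (i).

At $\mu=P$ we have $\sum_xP(x)\partial_x\rho=0$. So $\sum_xP(x)\partial_xF_h(\nu,P)=0$ for all $\nu$, and applying $\mathcal D$ gives (ii). ∎

## Appendix B. Proof of Proposition 1

Let $P$ be finitely supported. A *mixture of mass at most $a$* is an integral against a signed measure of total variation at most $a$. None of the mixing measures in this appendix depends on $P$, $\theta$ or $h$. Each atom of a term is either *active* or *frozen*, and the points of active atoms do not occur in the term's differential operator.

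**Lemma 2.** *$Eh(T_n)$ is a mixture of terms $E\,\mathcal DF_h(\sum_{i\le m}w_i\delta_{x_i},P)$, where $\mathcal D$ is a product of at most $3J$ of the $\partial_{x_i}$ and $w$ satisfies the constraints on a pattern. The terms with $m$ atoms have mass at most $Cm^{-1-J/2}$.*

*Proof.* Start from (2), with all $n$ atoms active.

*One merge.* Consider a term with $j\ge2$ active atoms. Let the two lightest have weights $w_1,w_2$ and points $x,x'$, and put $\sigma=(w_1^2+w_2^2)^{1/2}$. The squared weights sum to at most $1$, so $\sigma^2\le2/j$. Condition on all other points, let $\nu_0$ be the sum of the other atoms, and define
$$\psi(s,t)=E\,\mathcal DF_h(\nu_0+s\delta_x+t\delta_{x'},P),\qquad s,t\ge0,\quad s+t\le w_1+w_2.$$
This function is symmetric, and Lemma 1(ii) gives $\psi_s(0,t)=0$ for all $t$. At the origin, therefore, $\psi_s=\psi_t=\psi_{st}=0$ and $\psi_{ss}=\psi_{tt}$. The second-order Taylor polynomial of $\psi$ thus depends only on $s^2+t^2$. With $z=(w_1,w_2)$ and $z'=(\sigma,0)$, we obtain
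$$\psi(z)=\psi(z')+\int_0^1\frac{(1-\tau)^2}{2}\Big\{D^3\psi(\tau z)[z,z,z]-D^3\psi(\tau z')[z',z',z']\Big\}\,d\tau .$$

Here $\psi(z')$ is the merged term, which has $j-1$ active atoms. The integral is the *remainder*. It is a mixture of mass at most
$$\{(w_1+w_2)^3+\sigma^3\}/6\le\sigma^3\le(2/j)^{3/2}.$$
Each of its terms has three more derivatives, along $\delta_x$ or $\delta_{x'}$. We freeze these two atoms, which now have weights $\tau z$ or $\tau z'$. This leaves $j-2$ active atoms. Neither the sum of the weights nor the sum of their squares increases in any of these terms. In the remainder, the sum of the weights strictly decreases, since we may take $\tau<1$.

*Rounds.* A round merges the active atoms of a term until at most one is left. It keeps the resulting term and passes all remainders to the next round. Perform $J$ rounds.

The kept terms have at most $2J-1$ atoms and total mass at most $\sum_{i<J}\big(\sum_{j\ge2}(2/j)^{3/2}\big)^i\le C$. The remainders of the last round are indexed by the numbers $j_1>\cdots>j_J\ge2$ of active atoms at which the successive remainders arose. Those with $j_J=j$ have $m=j-2+2J$ atoms and mass at most
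$$(2/j)^{3/2}\Big(\sum_{i>j}(2/i)^{3/2}\Big)^{J-1}\le Cm^{-1-J/2}.\qquad∎$$

**Lemma 3.** *Let $I\ge1$ be any integer, and let $\Phi$ be a $C^{2I}$ function on the simplex over $S$. Then $\Phi(P)$ is a mixture of terms $E\,\mathcal D\Phi(\sum_{j\le m'}v_j\delta_{y_j})$, where all $v_j>0$ and $\mathcal D$ is a product of at most $2I$ of the $\nabla_{y_j,y_l}$. The mixing measure depends only on $I$, and the terms with $m'$ atoms have mass at most $C_I\,(m')^{-1-I}$.*

*Proof.* Consider a term with $j\ge2$ active atoms. Let the two lightest have weights $v_1,v_2$ and points $y,y'$, so that $\sigma=v_1+v_2\le2/j$. Condition on the other points, let $\mu_0$ be the sum of the other atoms, and put
$$\phi(s)=E\,\mathcal D\Phi\big(\mu_0+s\delta_y+(\sigma-s)\delta_{y'}\big).$$
Since $\phi(0)=\phi(\sigma)$,
$$\phi(v_1)=\phi(\sigma)-\int_0^\sigma\frac{\min(s,v_1)\,\{\sigma-\max(s,v_1)\}}{\sigma}\,\phi''(s)\,ds .$$
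Here $\phi(\sigma)$ is the merged term. The remainder has mass $v_1v_2/2\le j^{-2}$, and its terms carry the additional operator $\nabla_{y,y'}^2$. We freeze these two atoms, whose weights are positive for $0<s<\sigma$.

To begin the first round, let $v^{(1)}=(1)$, and obtain $v^{(j)}$ from $v^{(j-1)}$ by splitting a largest entry into two halves. The halves are smallest entries of $v^{(j)}$, so this step reverses a merge. The entries tend to zero uniformly, so $\sum_iv^{(j)}_i\delta_{y_i}\to P$ in probability and $E\Phi(\sum_iv^{(j)}_i\delta_{y_i})\to\Phi(P)$. Telescoping writes $\Phi(P)$ as $E\Phi(\delta_{y_1})$ plus one remainder for each $j\ge2$.

Now perform $I-1$ further rounds, as in Lemma 2. The kept terms have at most $2I-1$ atoms and bounded total mass. The last remainders with $m'=j-2+2I$ atoms have mass at most $j^{-2}(\sum_{i>j}i^{-2})^{I-1}\le C_I(m')^{-1-I}$. ∎

To prove Proposition 1, condition on the $x_i$ in each term of Lemma 2 and apply Lemma 3 to $\Phi=\mathcal DF_h(\sum_iw_i\delta_{x_i},\cdot)$. Let $\Lambda$ be the product of the two mixing measures. For fixed $n$ and $P$ the integrands are bounded, so the integrals may be interchanged. The unique pattern without derivatives has mass $1$. ∎

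## Appendix C. Proofs for Section 5

**Proof of Theorem 2.** *Boundedness and cost.* Fix a pattern and its bag. The operator $\mathcal D$ has order at most $k-1$. The quotient $K_i$ is the average of $\mathcal DF_h$ over a parallelepiped with steps $2^{-i}\eta$. On this set $|\nu|\le\sqrt m+1$, because $\sum w_i^2\le1$. Apply Lemma 1(i) to $\mathcal D$, and to $\mathcal D$ with one more factor. Since $\eta\le1/m$, we get
$$|K_0|\le CL^{k+2d}m^{d+I},\qquad |K_i-F_h[\pi]|\le C\,2^{-i}L^{k+2d}m^{d+I}.$$
Hence $\sum_{i\ge0}(K_i-K_{i-1})=F_h[\pi]$ and $|Y|\le CML^{k+2d}$, whatever the observations are.

By Proposition 1 and (1),
$$M\le\int(m+m')^p\,m^{d+I}\,d|\Lambda|\le C\sum_{m}m^{p+d+I-1-J/2}\sum_{m'}(m')^{p-1-I}=C\sum_m m^{-3/2}\sum_{m'}(m')^{-2}\le C .$$
A run makes at most $2^{k+1}$ calls, each on at most $m+m'$ points. Since $M\ge1$, the same display bounds the expected cost and the expected bag size.

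*Unbiasedness.* For finitely supported $P$, averaging over $i$ and $\pi$ gives $EY=\int EF_h[\pi]\,d\Lambda=Eh(T_n)$.

For general $P$, apply this identity to the empirical distribution $\mathbb P_N$ of an auxiliary sample from $P$, and average over that sample. Any fixed number of draws from $\mathbb P_N$ have distinct indices with probability tending to one, and on that event they are i.i.d. from $P$. The variable $Y$ is bounded, and its bag size is finite and independent of the observations. So the averaged expectation of $Y$ tends to its expectation under $P$ as $N\to\infty$.

The other side is $Eh(\sqrt n\{\theta(\mathbb P_n^*)-\theta(\mathbb P_N)\})$, where $\mathbb P^*_n$ is the empirical distribution of $n$ draws from $\mathbb P_N$. The argument of $h$ has norm at most $2L\sqrt n$. It converges in law to $T_n$, since $\theta(\mathbb P_N)\to\theta(P)$ in probability. This side therefore tends to $Eh(T_n)$. ∎

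**Proof of Theorem 1.** Put $h_*(z)=2^d\prod_{i\le d}(1+u_i(z)^2/\varepsilon^2)$. The inequality $1+(s+s')^2\le2(1+s^2)(1+s'^2)$ gives
$$1/h_*\le h_t\le h_*\qquad\text{for every }t .$$
Each partial derivative of $\varphi$ of order at most $k$ is bounded in absolute value by $C\varphi$. The function $\prod_i(1+s_i^2)$ has the same property. Also $|u_i(z)|\le L\|z\|$. By the chain rule, both $h_t$ and $h_*$ satisfy (3) after division by $C(L/\varepsilon)^{k+2d}$.

The subroutine is linear in $h$. For large enough $C_0$, Theorem 2 therefore shows that $Y=\mathrm{Estimate}(h_t)$ has $|Y|\le A$ and mean $g(t)=Eh_t(T_n)$, and also that $Eh_*(T_n)\le A$. Jensen's inequality then gives $g(t)\ge1/A$.

Given $t$, the flips in the main loop are independent with heads probability $q=(1-g(t)/A)/2\le(1-A^{-2})/2$. So the doubling factory applies, and it outputs tails with probability $1-2q=g(t)/A$.

The function $\varphi(t)g(t)=E\varphi(t-u(T_n)/\varepsilon)$ is the density of $u(T_n)/\varepsilon+Z$. Hence each proposal is accepted with probability $1/A$, and the accepted $t$ has this density. This proves exactness.

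The expected total number of flips is at most $19A^3$. Given everything that precedes it, each flip has expected cost and expected bag size at most $C$. The expected totals are therefore at most $CA^3$. ∎

**Proof of Corollary 1.** The variable $u(T_n)+\varepsilon Z_0$ and the $r$ outputs are i.i.d. with a continuous law. Its rank among them is therefore uniform on $\{1,\ldots,r+1\}$, which gives the coverage.

For the second claim, the common law of the outputs converges to the limit law of $u(T_n)$. By Chebyshev's inequality, their empirical distribution function converges in probability to the limit distribution function at each continuity point. So $R_{(j)}$ converges to the unique $\alpha$-quantile, while $\varepsilon Z_0\to0$ in probability. ∎

## Appendix D. Proof of Theorem 3

### D.1. Upper Bound

Here constants may depend on $k,L,\varepsilon$. Let $h$ be $h_*$ or one of the $h_t$. It is infinitely differentiable, with $|h^{(j)}(z)|\le C_j(1+z^2)$ uniformly in $t$. Define
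$$\Psi(\mu)=E_\mu\,h\big(\sqrt n\{\theta(\mathbb P_n)-\theta(\mu)\}\big),$$
where $E_\mu$ means that the sample is drawn from $\mu$. If $\mu$ is supported on a bag, then $\Psi(\mu)$ is a finite sum that can be computed by calls on that bag. The product rule bounds the derivatives of $\Psi$ up to order $k$ by $Cn^{k+1}$. We need a bound that does not depend on $n$.

We use the following smoothing device twice. Suppose that $g=\nabla_{y,y'}g_1$, where the first two derivatives of $g_1$ are bounded by $C$. For $0<\eta<1$, put
$$g^\eta(\mu)=\eta^{-1}\big\{g_1((1-\eta)\mu+\eta\delta_y)-g_1((1-\eta)\mu+\eta\delta_{y'})\big\}.$$
This is an average of $g$ over points within $\ell_1$ distance $2\eta$ of $\mu$. Consequently,
$$|g^\eta-g|\le C\eta,\qquad\|D^2g^\eta\|\le C/\eta. \tag{4}$$

**Lemma 4.** *The derivatives of $\Psi$ of orders $0,\ldots,k-1$ are bounded uniformly in $n$, $t$ and $S$.*

*Proof.* We may assume $n\ge k$. By multilinearity, it suffices to consider directions $\zeta=\delta_y-\delta_{y'}$.

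For a function $G(\rho,\mu)$, let $D^\rho_\zeta$ and $D^\mu_\zeta$ denote the derivatives in its two arguments. For a nonnegative measure $\kappa$ of mass $n-N$, write
$$\langle G\rangle_{N,\kappa}(\mu)=E_\mu\,G\Big(n^{-1}\big(\kappa+\textstyle\sum_{i\le N}\delta_{X_i}\big),\ \mu\Big).$$
Then $\Psi=\langle h\circ U\rangle_{n,0}$, where now $U(\rho,\mu)=\sqrt n\{\theta(\rho)-\theta(\mu)\}$.

Let $e_\tau=\tau\delta_y+(1-\tau)\delta_{y'}$. Differentiating both the sampling distribution and the second argument gives
$$\nabla_{y,y'}\langle G\rangle_{N,\kappa}=\frac Nn\int_0^1\langle D^\rho_\zeta G\rangle_{N-1,\kappa+e_\tau}\,d\tau+\sum_x\mu(x)\,\langle D^\mu_\zeta G\rangle_{N-1,\kappa+\delta_x}.$$
In the last term, move $\delta_x$ to $e_\tau$ along a segment. The right side becomes
$$\int_0^1\Big\langle(D^\rho_\zeta+D^\mu_\zeta)G-\frac{n-N}{n}D^\rho_\zeta G\Big\rangle_{N-1,\kappa+e_\tau}d\tau+\sum_x\mu(x)\int_0^1\!\!\int_0^1\Big\langle\frac1nD^\rho_{\delta_x-e_\tau}D^\mu_\zeta G\Big\rangle_{N-1,\kappa+e_\tau+s(\delta_x-e_\tau)}ds\,d\tau .$$

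Iterate this identity $c\le k-1$ times. Throughout, $n-N\le c$. A derivative that falls on a coefficient $\mu(x)$ replaces it by $\zeta(x)$, which has $\ell_1$ norm at most $2$. So each derivative of $\Psi$ of order $c$ is a mixture of bounded mass of terms $\langle\mathcal E(h\circ U)\rangle_{N,\kappa}$. Here $N\ge n-c$, and $\mathcal E$ is a product of at most $c$ operators of the forms
$$D^\rho_\zeta+D^\mu_\zeta,\qquad n^{-1}D^\rho_\zeta,\qquad n^{-1}D^\rho_{\zeta'}D^\mu_\zeta\quad(\|\zeta'\|_1\le2).$$

Expand by the chain rule, treating $D^\rho_\zeta+D^\mu_\zeta$ as a single *diagonal* factor. There are three kinds of blocks.

- A block of diagonal factors yields $\Gamma_g=\sqrt n\{g(\rho)-g(\mu)\}$, where $g$ is a derivative of $\theta$ of order at most $c$.
- A block containing nondiagonal factors in both arguments yields zero.
- Any other block has at most $c$ factors and is $O(\sqrt n)$. It contains a nondiagonal factor, and the coefficients in $\mathcal E$ supply at least one power of $n^{-1/2}$ for each such factor.

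Thus $|\mathcal E(h\circ U)|$ is at most a sum of boundedly many products $C(1+\Gamma_\theta^2)\prod|\Gamma_g|$. By Hölder's inequality, it remains to bound the moments of each $\Gamma_g$, including $\Gamma_\theta$.

Each such $g$ is Lipschitz in $\ell_1$. We may therefore replace $\rho$ by $\mathbb P_n$, which is within distance $2c/n$ of it. The bounded differences inequality bounds every moment of $\sqrt n\{g(\mathbb P_n)-E_\mu g(\mathbb P_n)\}$ uniformly in $n$.

For the bias, any function $f$ with $\|D^2f\|\le K$ satisfies $|E_\mu f(\mathbb P_n)-f(\mu)|\le2K/n$. To see this, replace $\delta_{X_i}$ by $\mu$ one index at a time and note that the first-order Taylor terms have mean zero. This bound applies directly to $g=\theta$. For the other $g$, apply it to $g^\eta$ with $\eta=n^{-1/2}$ and use (4). In each case $|E_\mu g(\mathbb P_n)-g(\mu)|\le Cn^{-1/2}$, as required. ∎

We next show that, for finitely supported $P$, the value $\Psi(P)$ is a mixture of expectations of uniformly bounded functions of a bag, in which bags of size $m$ have mass at most
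$$Cm^{-1-(k-1)/2}. \tag{5}$$
Apply Lemma 3 to $\Psi$ with $I=\lfloor(k-1)/2\rfloor$. If $k$ is odd, (5) follows at once from Lemma 4.

If $k$ is even, then $2I=k-2$. Consider a remainder of the last round with $m$ atoms, and write its integrand as $g=\mathcal D\Psi$. By Lemma 4, (4) applies to $g$. Take $\eta=m^{-1/2}$ and write $g=(g-g^\eta)+g^\eta$.

The first part is $\eta$ times a bounded function, so it contributes mass $Cm^{-3/2-I}$. To the second part, apply one more round of merging. The kept terms have at most $2I+1$ atoms and bounded total mass. The new remainders are $1/\eta$ times bounded functions. After absorbing this factor, those with $l$ atoms have mass at most
$$C\,l^{-2}\sum_{m\ge l}m^{-1-I}m^{1/2}\le C\,l^{-3/2-I}.$$
Since $(k-1)/2=I+1/2$, this proves (5).

Each of these bounded functions is a known linear combination of derivatives of $\Psi$ of order at most $k-1$, taken at measures that give positive weight to every point of the bag. The known bound $Cn^{k+1}$ lets us approximate it within $2^{-i}$ by difference quotients, using calls on that bag only. Call this approximation $K_i$, and put $K_{-1}=0$.

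Now draw a term from the normalized total variation of the mixture, and draw $i\ge0$ with probability $2^{-i-1}$. Return $2^{i+1}(K_i-K_{i-1})$, multiplied by the term's sign and by the total mass. This estimator is bounded by a constant and is unbiased for $Eh(T_n)$. The limiting argument in the proof of Theorem 2 extends unbiasedness to every $P$.

Use this estimator in the main loop of Algorithm 1, with $A\ge2$ a bound on its absolute value. As in the proof of Theorem 1, the output is exact and the expected number of flips is bounded. Each flip uses one bag, whose size obeys (5) given the past. Summing over the flips gives the tail bound for $B$. For $k\ge4$, it also bounds the expected number of observations. ∎

### D.2. Lower Bound

Let $\mathcal X$ be the $n$ support points of $P$. Let $f$ equal $1$ on half of them and $-1$ on the rest, and write $\mu f=\int f\,d\mu$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $0<\gamma\le1$, define
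$$\theta_0(\mu)=\tfrac12\,\mu f,\qquad\theta_1(\mu)=\theta_0(\mu)+\gamma\,(\mu f)\;\chi\Big(b\,(\mu f)^2+b\sum_x\mu(x)^2\Big).$$

The added term is $\gamma b^{-1/2}H\big(\sqrt b\,(\mu f,\mu)\big)$, where $H(z)=z_0\,\chi(\|z\|_2^2)$ on $\mathbb R^{n+1}$. The derivatives of $H$ have Euclidean operator norms bounded independently of $n$, and $\|(\zeta f,\zeta)\|_2\le\sqrt2\|\zeta\|_1$. So the $j$th derivative of the added term has norm at most $C_j\gamma b^{(j-1)/2}$. Hence $\theta_1\in\mathcal S_k(1)$ when $\gamma$ is a sufficiently small constant multiple of $b^{-(k-1)/2}$.

If $\mu$ has at most $b$ atoms, then $\sum_x\mu(x)^2\ge1/b$, so $\theta_1(\mu)=\theta_0(\mu)$. Run the procedure on both estimators with the same randomness. The two runs agree unless the run on $\theta_0$ has $B>b$. Thus $\Pr(B>b)$ is at least the total variation distance between the two output laws.

To bound this distance, put $W=\sqrt n\,\mathbb P_nf$. Both estimators vanish at $P$. So $T_n=W/2$ for $\theta_0$, while $T_n=(1/2+\gamma\chi)W$ for $\theta_1$, with $\chi$ evaluated at $\mu=\mathbb P_n$. Let
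$$\mathcal A=\Big\{1/2\le|W|\le2,\ \ \sum_x\mathbb P_n(x)^2\le20/n\Big\}.$$
Since $E\sum_x\mathbb P_n(x)^2\le2/n$, Markov's inequality and the central limit theorem give $\Pr(\mathcal A)\ge0.4$ for large $n$. On $\mathcal A$ we have $\chi=1$, because $24b/n\le1/2$.

The function
$$G(s)=\Pr(|s+Z|\le1)=\pi^{-1}\{\arctan(1+s)+\arctan(1-s)\}$$
is even and strictly decreasing in $|s|$, and $G'\le-c$ on $[1/4,3]$ for an absolute constant $c>0$. Passing from $\theta_0$ to $\theta_1$ never decreases $|T_n|$. On $\mathcal A$, it increases $|T_n|$ by at least $\gamma/2$ within $[1/4,3]$. The two output laws therefore differ on $[-1,1]$ by at least $c\gamma/5$, and
$$\Pr(B>b)\ge c\gamma/5. \tag{6}$$
The choice of $\gamma$ above completes the proof. ∎

## Appendix E. Proof of Theorem 4

Part (a) is (6) with $\gamma=1$ and $b=\lfloor n/48\rfloor$.

For part (b), compare $\delta_0$, under which $T_n=0$, with the Bernoulli law of mean $q=\max(\varepsilon^2,1/n)/2$. Under the latter,
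$$ET_n^2\ge q/2,\qquad ET_n^4\le3q^2+q/n\le5q^2.$$
The Paley–Zygmund inequality gives $\Pr(T_n^2\ge q/4)\ge1/80$. Since $q/4\ge\varepsilon^2/8$, the probabilities of $\{|T_n+\varepsilon Z|\le\varepsilon\}$ under the two laws differ by at least $c'=\{G(0)-G(8^{-1/2})\}/80$. When $\varepsilon=0$, they differ by at least $1/80\ge c'$.

Run the procedure under both laws with the same internal randomness. Let $N$ be the number of observations it reads under $\delta_0$, which is a function of that randomness alone. The runs agree unless one of the first $N$ Bernoulli draws equals $1$, and this has probability at most $q\,EN$. Hence $EN\ge c'/q=2c'\min(n,\varepsilon^{-2})$. ∎
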